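# Dynamic Contours with Local Reconnection: Subexponential Sampling and a Cooling Constant of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik's dynamic contour algorithms sample from, and maximize, a posterior distribution on simply connected objects. Their convergence theorems give no rate and leave the constant $c$ in the logarithmic cooling schedule unspecified. For an $n\times n$ image, general theory gives a sampling time $\exp(O(n^2))$ and a constant of order $n^2$.

We reduce these to $\exp(O(n))$, at any fixed temperature, and to $O(n)$, provided that the proposals may redraw the contour in a window of fixed size around the current node. The results concern one contour following the pixel sides. They hold for every image with bounded log-likelihood ratios, for bounded local potentials, and for convex Lipschitz functions of finitely many sums of such terms, including the prior (length)$^2$/area. We also bound the finite-time distance between the annealed chain and equilibrium.

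The order $n$ is optimal in the worst case, both for $c$ and for the exponent of the low-temperature sampling time. This remains so if a proposal may change half of the image.

## 1 Introduction

Knowing that an object is simply connected is valuable when it has to be located in a noisy image. Storvik [15] built this knowledge into a Bayesian model whose states are closed contours. He gave a Metropolis sampler and an annealing algorithm, both of which modify the contour near a node that travels along it. His theorems state that the sampler converges, and that annealing finds the global optimum if the cooling constant $c$ is large enough.

Hajek [10] identified the smallest usable constant as the depth of the deepest non-global minimum. What remains is to find this depth. On an $n\times n$ image the obvious bound is the range of the energy, which has order $n^2$. For the Ising model one does better by turning one configuration into another column by column, which gives the order $n$ (Martinelli [13], Berger et al. [3]). That argument fails for contours, because the left half of one object and the right half of another may form a set with many components and holes. Moreover, a prior such as (length)$^2$/area is not a sum of local terms.

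Several papers treat related constraints. Bordewich and Kang [4] extend the sweeping argument to models in which components are weighted rather than forbidden. Frieze and Pegden [7] obtain mixing time $\exp(O(n))$ for partitions of the grid into many connected pieces of bounded size. For partitions into two connected pieces, which is essentially our setting, they and Najt et al. [14] construct planar graphs on which single-site changes mix exponentially slowly. Baryshnikov and Onaran [1] prove irreducibility, and ergodicity at small fugacity, for single-pixel dynamics of simply connected sets. We know of no earlier $o(n^2)$ bound on the depth, or on the logarithm of the mixing time, for local contour dynamics with arbitrary bounded data.

We prove the bound $O(n)$ for both quantities and show that it is sharp. The algorithms are Storvik's, with one added requirement: every legal change within a fixed window around the travelling node must be proposed with probability bounded below. Such changes can reconnect nearby strands of the contour.

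Section 2 fixes the setting. Section 3 describes the models, the algorithms and the theorems. Section 4 applies them to the models of [15], and Section 5 discusses their limits. The proofs are in the appendix.

## 2 Background

Let $\Lambda$ be an $n\times n$ array of closed unit pixels, with $n\ge100$. Let $\Omega$ consist of the sets $x\subseteq\Lambda$ whose union is a topological disc. We identify $x$ with its contour, a simple closed curve along pixel sides. The lattice points on this curve are its *nodes*. Their number $|x|$ is the contour length and is at most $L=(n+1)^2$. The area is denoted by $a(x)$.

Given an observed image $z$, the posterior at temperature $T$ is

$$\pi(x)=Z^{-1}e^{-U(x)/T},\tag{1}$$

where the energy $U$ collects the prior and data terms. The set of its global minima, the MAP estimates, is $\Omega^M$. As in [15], the chains run on

$$\Omega^*=\{x^*=(x,p):x\in\Omega,\ p\text{ a node of }x\},\qquad \pi^*(x,p)=\pi(x)/|x|.$$

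## 3 Dynamic contours with reconnection

### 3.1 Prior models

Fix integers $d,r\ge1$. Call $U$ *admissible with strength* $\Delta>0$ if, up to an additive constant,

$$U(x)=\Phi(W(x))+U_0(x),\qquad W(x)=\sum_{u\in\Lambda}w_u(x),\tag{2}$$

where

- $w_u(x)\in\mathbb R^d$ has norm at most 1 and depends only on the pixels within $\ell^\infty$-distance $r$ of $u$;
- $\Phi:\mathbb R^d\to\mathbb R$ is convex and $\Delta$-Lipschitz;
- $|U_0(x)|\le\Delta n$.

The range of $U$ is then at most $4\Delta n^2$. A sum of finitely many admissible energies is admissible, with parameters that depend only on those of the summands.

Bounded local node potentials, such as length and curvature, correspond to linear $\Phi$. Their averages over the nodes are bounded and can be placed in $U_0$. Since $|x|\le4a(x)$,

$$\frac{|x|^2}{a(x)}=\max_{0\le\theta\le4}\{2\theta|x|-\theta^2a(x)\}.\tag{3}$$

Thus the "fractal" prior of [15], with any positive weight, is admissible with a strength independent of $n$.

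### 3.2 Probability densities for data

Suppose that grey levels are independent, with density $f_1$ inside the object and $f_2$ outside. Up to a constant, the data energy is

$$\sum_{u\in x}\log\frac{f_2(z_u)}{f_1(z_u)}.\tag{4}$$

It is admissible whenever $\Delta\ge\max_u|\log(f_2/f_1)(z_u)|$. Bounded gradient potentials along the contour are admissible too. The image need not have been generated by the model.

### 3.3 Algorithms for simulation and MAP estimation

A matrix $Q$ on $\Omega^*$ proposes changes of the contour, and a matrix $R$ moves the node. Fix $\varepsilon>0$ and consider three conditions.

**(Q1)** If $q_{x^*y^*}>0$, then $x^*$ and $y^*$ have the same node $p$, and $q_{y^*x^*}>0$.

**(Q2)** We have $q_{(x,p)(y,p)}\ge\varepsilon$ whenever $x,y\in\Omega$ both have $p$ as a node and agree outside the $60\times60$ square of pixels centred at $p$. This includes $y=x$.

**(R)** $R$ keeps the contour and moves the node clockwise by a random integer number of steps. The law of this number is fixed, and gives probability at least $\varepsilon$ to each of two consecutive integers.

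Condition (Q1) is assumed in [15], and the node movements compared there satisfy (R). Condition (Q2) replaces the assumption of irreducibility. Throughout, $C$ denotes a constant that depends only on $d,r,\varepsilon$ and may change from line to line.

**Algorithm 1** (Storvik [15]). From $X^*(s)=x^*$:

1. Propose $y^*$ according to $Q$.
2. Accept it with probability $\min\{1,\pi^*(y^*)q_{y^*x^*}/(\pi^*(x^*)q_{x^*y^*})\}$.
3. Move the node according to $R$, obtaining $X^*(s+1)$.

Write $X(s)$ for the contour of $X^*(s)$.

**Theorem 1.** *Let $U$ be admissible with strength $\Delta$, and assume (Q1), (Q2) and (R). For every $T>0$, every $0<\eta\le1/2$ and every initial state, the law of $X(s)$ in Algorithm 1 is within total variation distance $\eta$ of $\pi$ once*

$$s\ge\exp\{Cn(1+\Delta/T)\}\log(1/\eta).$$

For optimization we take $Q$ symmetric.

**Algorithm 2** (Storvik [15]). Proceed as in Algorithm 1, but accept with probability $\min\{1,e^{-(U(y)-U(x))/T(s)}\}$.

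Let $\nu_s$ be the distribution on $\Omega^*$ proportional to $e^{-U(x)/T(s)}$.

**Theorem 2.** *Make the assumptions of Theorem 1, and let $Q$ be symmetric. Suppose that $T(s)$ is non-increasing, tends to zero, and satisfies*

$$T(s)\ge\frac{c}{\log(s+2)},\qquad c\ge C\Delta n.$$

*Then, from every initial state, Algorithm 2 has the following properties.*

1. $\Pr[X(s)\in\Omega^M]\to1$.
2. *If $T(s)=c/\log(s+2)$, the law of $X^*(s)$ is within total variation distance $s^{-1/5}$ of $\nu_s$ for all $s\ge e^{Cn}$.*

Neither order can be lowered. Let $\ell(x)$ count the contour sides that are not on the border of $\Lambda$. The energy $U=\Delta\ell/2$ is admissible with strength $\Delta$ and $d=r=1$. Its only global minimum is $x=\Lambda$.

**Theorem 3.** *Take $U=\Delta\ell/2$. Let $Q$ satisfy (Q1), have a positive diagonal, and never change more than $n^2/2$ pixels. Let $R$ be doubly stochastic and keep the contour.*

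1. *If $T\le\Delta/120$ and $s\le\exp\{\Delta n/(32T)\}$, then for some initial state the law of $X(s)$ in Algorithm 1 has total variation distance at least $1/3$ from $\pi$.*
2. *Let $Q$ be symmetric and $T(s)=c/\log(s+2)$, with $0<c<\Delta(n/8-1)$. Started from a single corner pixel, Algorithm 2 has positive probability of never visiting $\Omega^M$.*

The idea behind the upper bounds is to grow a network of thin walls through the object, of total area $O(n)$. The fragments cut off by the walls are attached to them as in a spanning tree. Fragments of two different contours can then coexist in one legal contour. Placing the walls adaptively keeps $W$ close to the segment between its initial and final values, where convexity controls the energy.

### 3.4 A specific choice of algorithm

**Algorithm 3.** From $(x,p)$:

1. With probability $1/2$, use any symmetric proposal satisfying (Q1). Otherwise switch the pixels in a uniformly random subset of the $60\times60$ square centred at $p$.
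2. If the result is not in $\Omega$, or does not have $p$ as a node, keep $x$. Otherwise accept or reject it as in Algorithm 1 or 2.
3. Advance the node by two or three steps, with equal probabilities.

Switching the same subset twice restores $x$, so $Q$ is symmetric. All three conditions hold with $\varepsilon=2^{-3601}$.

## 4 Applications

The ultrasound model of [15] combines the prior (3), a Gaussian likelihood of the form (4), and a gradient potential. Fix its parameters, and suppose that the grey levels lie in a fixed bounded range on which the gradient potential is bounded. Then $\Delta$ is independent of $n$ and of the image. For an image of $N=n^2$ pixels, Algorithm 3 therefore samples the posterior to any fixed accuracy in $\exp(O(\sqrt N))$ steps. It converges to a MAP estimate with $c=O(\sqrt N)$.

The same holds for one contour in a multispectral image with bounded intensities and fixed, non-degenerate Gaussian mixture densities. The simultaneous estimation of three contours in the Magnetic Resonance example of [15] is not covered.

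## 5 Summary and discussion

With local reconnection, the worst-case cooling constant for admissible energies has order $\Delta n$. The worst-case logarithm of the sampling time has order $\Delta n/T$ for $T\le\Delta/120$. Simple connectivity and the prior (3) thus leave the orders known for the Ising model unchanged.

The constants are far too large to guide practice. We do not know whether the same bounds hold for the implementation in [15], which adds or removes one to three pixels and does not satisfy (Q2). The finite-time part of Theorem 2 concerns equilibrium at the current temperature, and does not say that an exact MAP estimate is found in $e^{O(n)}$ steps. Finally, our results concern local stochastic dynamics. Running times of the form $2^{O(\sqrt N)}$ are already known for dynamic programming on related planar cycle problems (Dorn et al. [5]).

## A Proofs of the theorems

### A.1 Contours and walls

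Two pixels are *adjacent* if they share a side. A finite pixel set is *clean* if its union consists of disjoint discs, called its components. Equivalently, it has no $2\times2$ checkerboard (a *pinch*), and its complement in the infinite pixel lattice is connected under adjacency.

We use two elementary facts of plane topology. Suppose that a disc of new pixels meets a clean set in disjoint arcs of positive length, no two on the same component. Then the union is clean, and those components are merged. Also, removing from a disc a subdisc that meets its boundary in a single arc of positive length leaves a disc.

A *bridge* of a clean set $F$ is an absent pixel with two opposite adjacent pixels in $F$. If these lie in different components, the other two adjacent pixels are absent, since either would touch both components. Adding the bridge then merges exactly two components. Hence **adding bridges that form a spanning tree on the components of $F$ gives a disc.**

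Write $x\sim y$ if $x\ne y$ and the two contours are related as in (Q2) for some $p$. A *path* is a sequence of such steps.

Suppose that distinct $x,y\in\Omega$ differ only in a $27\times27$ square $S$, and that $x\not\subseteq S$. Then $x\sim y$. Indeed, $x$ has a node outside $S$. It also has one in $S$, since otherwise its contour would be contained in, and hence equal to, that of $y$. So it has a node at distance one from $S$, which is also a node of $y$ and can serve as $p$. Whenever we use this observation, the contour reaches two opposite sides of $\Lambda$, so $x\not\subseteq S$ is automatic.

Define a binary tree of rectangular *cells*, with root $\Lambda$ at depth 0. A cell is split by its *wall*, which consists of nine consecutive columns at even depths and nine consecutive rows at odd depths. The two remaining rectangles, whose widths are to differ by at most one, are its children. Stop at the first even depth $J$ at which some side is shorter than 25.

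At each even depth all side lengths differ by at most one. So all cells have sides at least 8, and the *terminal* cells, those of depth $J$, have sides at most 25. Moreover $J\le2\log_2n$, and a wall at depth $j$ has at most $9n2^{-\lfloor j/2\rfloor}$ pixels. These last bounds sum over $j$ to at most $36n$.

The two outer lines of a wall are its *moats*, and the seven inner lines form its *bar*. Each side of a cell lies along the border of $\Lambda$, or along a moat with a bar behind it. Each wall other than the root wall has an end on a moat of its parent's wall.

A *system* $K$ is a set of non-terminal cells that contains $\Lambda$ and is closed under taking parents. Let $[K]$ be the union of its walls. The rest of $\Lambda$ is a disjoint union of cells, called *rooms*.

For $x\in\Omega$, let $F_K(x)$ be the union of the bars of $K$ and $x\setminus[K]$. This set is clean, because a disc intersected with a rectangle is clean and the moats separate the rooms and bars. A *gap* is a moat pixel whose two adjacent pixels across the moat belong to $F_K(x)$. Call $x$ *$K$-standard* if it consists of $F_K(x)$ and a spanning tree of gaps.

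**Lemma 1.** *Let $x$ be $K$-standard, and let $K'$ be obtained by adding one non-terminal room to $K$. Alternatively, let $K'=\{\Lambda\}$ and let $x$ meet the first and last columns of $\Lambda$. Then a path changing only pixels of $[K']$ joins $x$ to a $K'$-standard contour.*

*Proof.* Choose coordinates in which the new wall has columns $1,\dots,9$ and rows $1,\dots,m$, with row 0 in a moat of the parent's wall.

For the root wall, take instead as row 1 the lowest row in which $x$ meets columns $0,\dots,10$, or the eighth row from the top if that is lower. Let row $m$ be the top row of $\Lambda$. These columns are then empty below row 1.

In both cases $m\ge8$. Over columns $0,\dots,10$, each of the rows $-1$ and $m+2$ is empty or lies in an older bar. Rows $0$ and $m+1$ contain only gaps attached to such a bar, no two of them adjacent.

We refill windows $V_1,\dots,V_{m-7}$ in columns $1,\dots,9$, using at most one step of the path for each. Window $V_1$ has rows $0,\dots,9$. For $t\ge2$, window $V_t$ has rows $t,\dots,t+8$. We maintain the following invariant: after step $t$, the object within these columns and rows $0,\dots,t+2$ consists of the bar from row 1 upwards and of pairwise non-adjacent gaps. The new filling of $V_t$ is constructed in four stages.

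*(i) Clearing.* Delete the pixels of $V_t$, with one exception. Keep an upper corner pixel if its two adjacent pixels outside $V_t$ are present and the diagonal one between them is absent. Such a corner was present, as there was no pinch.

No pinch arises at a lower corner. If the pixel beneath it is present, it is a gap or part of an older bar, so the outer diagonal pixel is present too. The complement stays connected, because the cleared region is connected and already contained an absent pixel: one in row 0 if $t=1$, and one of $(1,t),(1,t+1)$ otherwise. So the result is clean.

Call a present pixel outside $V_t$ and adjacent to it a *contact*. The object was connected, and met or was adjacent to $V_t$. Hence every component now contains a contact.

*(ii) Upper corners.* Omit this stage in the last step. Otherwise treat the two upper corners in turn. Use local coordinates $[i,j]$, with the corner pixel at $[0,0]$ and the window in $i,j\ge0$. Put $e_j=[-1,j]$ and $f_j=[j,-1]$.

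If $e_0$ and $f_0$ are both absent, do nothing. Otherwise exchange the axes if necessary so that $e_0$ is present, and proceed as follows.

- Suppose that $f_{i-1}$ is absent and $f_i$ is present for some $i\in\{1,2\}$. This $i$ is unique. If $f_i$ and $e_0$ lie in different components, fill $[0,0],\dots,[i,0]$. If they lie in the same component, do nothing.
- If there is no such $i$, fill $[0,0]$ and $[1,0]$.

In the first case any new pixels meet two different components in one arc each. In the second case they meet the set in a single arc. So the set stays clean. The window pixels now present at this corner form a segment $[0,0],\dots,[k-1,0]$ with $0\le k\le3$. As the window has width 9, the two segments do not touch. In the last step put $k=0$.

*(iii) Extending the bar.* Add the *hub*, consisting of columns $2,\dots,8$ in rows $t,\dots,t+7$, less the pixels $[1,1],\dots,[k,1]$ at each upper corner. The hub is a disc. If $t=1$ it touches nothing. If $t\ge2$ it meets the set only along the top of the bar already built. The set is still clean.

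*(iv) Reconnecting.* We claim that every component other than that of the hub has a bridge to the hub within $V_t$. This is clear for a component with a contact *facing* the hub, meaning two steps from it in a straight line.

For $t\ge2$, contacts below the window already belong to the component of the hub. Contacts in row 0 or row $m+1$ are attached to an older bar, which has a contact facing the hub. The only other contacts that may fail to face the hub are at a corner treated in (ii).

- If $k=0$, they are among $e_0,f_0$. When present, these lie in the component of the pixel $f_i$ of stage (ii), and $f_i$ faces the hub.
- If $k\ge1$, they are among $e_0,e_1,f_0,\dots,f_k$. These touch the segment, so when present they lie in its component. If $k\ge2$, then $[1,1]$ is a bridge from $[1,0]$ to the hub pixel $[1,2]$. If $k=1$, the corner was kept in (i) and nothing was added in (ii). The component then contains $f_2$, which faces $[2,1]$.

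This proves the claim. Add one such bridge for each of these components. The result is a disc in $\Lambda$.

The new bridges in rows up to $t+2$ are gaps, and in the last step all of them are. Adjacent gaps lead to the same component, so no new gap is adjacent to another new gap or to an old one. The invariant follows.

For the root wall, finish by extending the bar downwards through the empty rows, one row at a time. In both cases the final disc consists of $F_{K'}(x)$ and pairwise non-adjacent gaps. These gaps connect all the components, and each lowers the Euler characteristic by one. They therefore form a spanning tree. ∎

The next proof exchanges tree edges that share a vertex. This is a classical operation, and a close relative is Kauffman's clock move on single-loop states of a plane diagram [12].

**Lemma 2.** *Two $K$-standard contours that agree outside $[K]$ are joined by a path changing only pixels of $[K]$.*

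*Proof.* The two contours have the same set $F_K$. We bring both to a contour determined by this set.

Select one gap from each maximal run of consecutive gaps in a moat. All gaps in a run join the same two components. So each gap in use can be moved, one pixel at a time, to the selected gap of its run.

The *rim* of a bar is the cycle formed by its outermost pixels. On each rim choose a maximal set of pairwise non-adjacent pixels, called *cuts*, none of which is a corner of the bar or adjacent to a selected gap. Among four consecutive non-corner rim pixels, one of the middle two is not adjacent to a selected gap. By maximality, one of the four is a cut. Deleting the cuts therefore breaks the rim into *pieces* of at most seven pixels.

Now hollow out each bar, taking its rows to run across it. Delete one cut on a side along the bar's own moat, together with the non-rim bar pixels in its row. Then delete the non-rim pixels of the other rows, one row at a time, moving away from the first. Each deleted rectangle meets the current contour in a single arc, so these are steps of a path.

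Let $G$ be the multigraph whose vertices are the pieces and the components in the rooms, and whose edges are the cuts and selected gaps. Its vertices are the components of a clean set, and its edges are bridges. So every spanning tree of $G$ gives a contour, and the hollowed contour is of this form.

Let $\Gamma$ be the set of pieces. It induces a connected subgraph, since each non-root bar has a gap to its parent's bar. Every edge of $G$ has an end in $\Gamma$. Two spanning trees that differ by exchanging two edges at the same piece give contours one step apart. It remains to connect all spanning trees by such exchanges.

Let $\tau$ be a spanning tree. Let $\tau'$ be a subtree of $G$, rooted at $o$, all of whose other vertices lie in $\Gamma$. Root $\tau$ at $o$ too. Visit the non-root vertices of $\tau'$ in order of increasing depth in $\tau'$, and replace the current parent edge of each by its parent edge in $\tau'$. The new parent is already joined to $o$ through vertices visited earlier, so we always have a spanning tree. The final tree contains $\tau'$, and all other vertices have kept their parent edges.

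Fix a spanning tree $\tau_0$ on $\Gamma$, and an edge $h_v$ at each vertex $v\notin\Gamma$. Apply the procedure with $\tau'=\tau_0$. Every $v\notin\Gamma$ is now a leaf, as two edges at $v$ would close a cycle. Next, for each such $v$ in turn, apply it with $\tau'=\tau_0+h_v$, rooted at $v$. The other leaves outside $\Gamma$ keep their edges. We arrive at $\tau_0\cup\{h_v:v\notin\Gamma\}$, whatever the initial tree. ∎

### A.2 Paths of low energy

For a vector $\theta$ with a coordinate in $[0,1]$ for each terminal cell, call a cell *mixed* unless $\theta$ is identically 0 or identically 1 on the terminal cells contained in it.

The next lemma balances $d$ statistics at once. It plays the part that the mountain-climbing lemma plays for one statistic in Frieze and Pegden [7]. The count of fractional coordinates is the device of Beck and Fiala [2].

**Lemma 3.** *Give each terminal cell $D$ a vector $v_D\in\mathbb R^d$, and put $v=\sum_Dv_D$. There is a finite sequence $\theta^0,\theta^1,\dots$ from the all-zero to the all-one vector such that*

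1. $\sum_D\theta^i_Dv_D=\lambda_iv$ *for some* $\lambda_i\in[0,1]$;
2. *each midpoint $(\theta^i+\theta^{i+1})/2$ has at most $d+1$ mixed cells at each depth.*

*Proof.* We use induction on the depth of a complete binary tree. Depth 0 is trivial. Give each parent of terminal cells the sum of its children's vectors, and take a sequence $\phi^i$ for the shorter tree. Let $\mathcal P$ be the polytope of pairs $(\theta,\lambda)$, with all coordinates in $[0,1]$, that satisfy the $d$ equations $\sum_D\theta_Dv_D=\lambda v$.

Define a face $\mathcal P_i$ as follows: wherever $\phi^i$ equals 0 or 1, require both children to take that value. It is non-empty, since all children may inherit their parents' values. Define $\mathcal P_i'$ in the same way from $(\phi^i+\phi^{i+1})/2$. Both $\mathcal P_i$ and $\mathcal P_{i+1}$ are faces of $\mathcal P'_i$.

Choose a vertex in each $\mathcal P_i$, and join consecutive choices along edges of $\mathcal P_i'$. The resulting sequence of vertices has the required ends and property 1.

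The midpoint of an edge has at most $d+1$ coordinates strictly between 0 and 1. Otherwise it could be moved both ways in two independent directions within $\mathcal P$. This gives property 2 at the last depth. At smaller depths, a cell that is unmixed for $(\phi^i+\phi^{i+1})/2$ is unmixed throughout $\mathcal P'_i$. ∎

**Lemma 4.** *For all $A,B\in\Omega$ one can choose a path from $A$ to $B$ of length at most $e^{Cn}$, and for each contour $y$ on it a partner $\tilde y\in\Omega$, such that*

$$U(y)+U(\tilde y)\le U(A)+U(B)+C\Delta n,\tag{5}$$

*and each pair $(y,\tilde y)$ arises from at most $e^{Cn}$ pairs $(A,B)$.*

*Proof.* Extend a leftmost pixel of $A$ to the first column and a rightmost pixel to the last column, adding one pixel at a time. Each addition is a step, since the ends of the glued side remain nodes. Call the result $A^+$, and define $B^+$ likewise.

Mark each terminal cell with $A$ or $B$. A marking *fits* a system $K$ if it is constant within each room. A *hybrid* is then a $K$-standard contour that agrees in each room with $A^+$ or $B^+$, according to the mark.

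Hybrids exist. Neither $A^+$ nor $B^+$ is contained in one room, so each of their components in a room is adjacent to a moat and has a gap to a bar. Join the bars by a fixed tree of gaps, and attach each room component by one gap.

Two operations on hybrids are available.

- If $K\subseteq K'$ and the marking fits $K$, any hybrid for $K$ is joined to any hybrid for $K'$ with the same marking by a path changing only $[K']$. This follows from Lemmas 1 and 2.
- The mark of a terminal room can be changed. By Lemma 2 we may first pass to a hybrid of the special form just constructed. Replacing the contents of that room and their gaps then alters only a $27\times27$ square.

Assign each pixel of a terminal cell to that cell. Assign each pixel in the wall of a cell to one fixed terminal descendant of that cell. Put

$$v_D=\sum_{u\text{ assigned to }D}\big(w_u(B)-w_u(A)\big).$$

Then $v=W(B)-W(A)$ and $\|v_D\|\le2(625+36n)$. Take the sequence of Lemma 3. In marking $i$, give $D$ the mark $B$ exactly when $\theta_D^i=1$. Let $K_i$ consist of $\Lambda$ and the non-terminal cells that are mixed for $(\theta^i+\theta^{i+1})/2$.

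Markings $i$ and $i+1$ both fit $K_i$. They differ only in mixed terminal rooms, of which there are at most $d+1$. Change these marks one at a time. Then pass from $K_i$ to $K_{i+1}$ through $K_i\cup K_{i+1}$, keeping marking $i+1$. Lemmas 1 and 2 connect the two ends of this path to $A^+$ and $B^+$. We obtain a path from $A$ to $B$, from which we erase loops.

Each contour $y$ on the path comes with a system $K$ having at most $2d+2$ cells at each depth, and with a marking that fits $K$. The indicator of the mark $B$ differs from some $\theta^i$ in at most $d+1$ coordinates. Let $E$ be the union of $[K]$ and the at most four rows used to form $A^+$ and $B^+$. It has at most $72(d+1)n+4n$ pixels. Outside $E$, the contour $y$ agrees with $A$ or $B$ according to the marks. Let $\tilde y$ be a hybrid for $K$ with the opposite marks.

If a pixel $u$ is farther than $r$ from $E$, then $w_u(y)$ equals $w_u(A)$ or $w_u(B)$, according to the mark of the cell to which $u$ is assigned. There are at most $Cn$ other pixels. Hence, with errors of norm at most $Cn$,

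$$W(y)\approx(1-\lambda_i)W(A)+\lambda_iW(B),\qquad W(\tilde y)\approx\lambda_iW(A)+(1-\lambda_i)W(B).$$

Convexity and the Lipschitz bound for $\Phi$, together with $|U_0|\le\Delta n$, give (5).

Finally, $K$ and its marked rooms form a labelled binary tree with at most $C\log n$ vertices. So there are at most $n^C$ choices of system, marking and four rows. Given such a choice, $(y,\tilde y)$ determines $(A,B)$ outside $E$, and $(A,B)$ determines $y$ outside $E$. As $E$ has at most $Cn$ pixels, both counting claims follow. ∎

### A.3 Convergence

Fix $\beta=1/T$. Let $\nu=\pi^*$ for Algorithm 1, and let $\nu(x,p)\propto e^{-\beta U(x)}$ for Algorithm 2. One iteration has matrix $P=MR$, where the Metropolis step $M$ satisfies

$$\nu(x^*)M_{x^*y^*}=\min\{\nu(x^*)q_{x^*y^*},\nu(y^*)q_{y^*x^*}\},\qquad x^*\ne y^*.\tag{6}$$

Thus $M$ is reversible for $\nu$. Also $R$ preserves $\nu$, because $\nu(x,p)$ does not depend on $p$.

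**Lemma 5.** *There is $C_1\ge1$, depending only on $d,r,\varepsilon$, such that every signed measure $\sigma$ on $\Omega^*$ of total mass zero satisfies*

$$\sum\frac{(\sigma P)^2}{\nu}\le e^{-\gamma}\sum\frac{\sigma^2}{\nu},\qquad\gamma=e^{-C_1n(1+\beta\Delta)}.$$

*Proof.* Write $H$ for a quantity of the form $e^{Cn(1+\beta\Delta)}$, and $\mu$ for the marginal of $\nu$ on $\Omega$. We start with the canonical path argument of Jerrum and Sinclair [11]. By (5),

$$\mu(A)\mu(B)\le L^2e^{C\beta\Delta n}\mu(y)\mu(\tilde y).$$

Summing over $\tilde y$ shows that the pairs $(A,B)$ whose paths visit $y$ have total weight at most $H\mu(y)$. Apply the Cauchy–Schwarz inequality along each path in the identity $\operatorname{Var}_\mu h=\frac12\sum_{A,B}\mu(A)\mu(B)(h(A)-h(B))^2$. This gives

$$\operatorname{Var}_\mu h\le H\sum_{x\sim y}\min\{\mu(x),\mu(y)\}\,(h(x)-h(y))^2.\tag{7}$$

Norms and inner products now refer to $L^2(\nu)$. For a function $g$ on $\Omega^*$, let $\bar g(x)$ be its average over the nodes of $x$, and put $\mathcal E(g)=\langle g,(I-M)g\rangle$. For $x\sim y$ choose $p$ as in (Q2), and write

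$$\bar g(x)-\bar g(y)=[\bar g(x)-g(x,p)]+[g(x,p)-g(y,p)]+[g(y,p)-\bar g(y)].$$

We have $\mu(x)\le L\nu(x,p)$, and each $(x,p)$ is used for at most $1/\varepsilon$ contours $y$. Therefore (6) and (7) give

$$\operatorname{Var}_\nu g=\operatorname{Var}_\mu\bar g+\|g-\bar g\|^2\le H\big(\mathcal E(g)+\|g-\bar g\|^2\big).\tag{8}$$

On the nodes of a fixed contour, $R$ is circulant. By (R), its non-trivial Fourier eigenvalues have modulus at most $1-2\varepsilon+2\varepsilon\cos(\pi/L)\le1-\varepsilon/L^2$. The diagonal of $M$ is at least $\varepsilon$, so its spectrum lies in $[-1+2\varepsilon,1]$.

Let $f$ have mean zero and put $g=Rf$, so that $\bar g=\bar f$. The two spectral bounds give

$$\|f\|^2-\|g\|^2\ge\frac{\varepsilon}{L^2}\|g-\bar g\|^2,\qquad \|g\|^2-\|Mg\|^2\ge2\varepsilon\,\mathcal E(g).$$

Adding these and using (8), we obtain $\|f\|^2-\|Pf\|^2\ge\|g\|^2/H\ge\|Pf\|^2/H$. Thus $\|Pf\|^2\le e^{-\gamma}\|f\|^2$ for a suitable $C_1$. The adjoint of $P$ has the same norm on functions of mean zero. Applying it to $\sigma/\nu$ proves the lemma. ∎

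**Proof of Theorem 1.** By Lemma 5 and Cauchy–Schwarz, the total variation distance at time $s$ is at most $(\min\pi^*)^{-1/2}e^{-\gamma s/2}$. Since $|\Omega^*|\le L2^{n^2}$ and the range of $U$ is at most $4\Delta n^2$, we have $\log(1/\min\pi^*)\le Cn^2(1+\beta\Delta)$. The theorem follows. ∎

**Proof of Theorem 2.** The passage from a fixed-temperature estimate to annealing follows Geman and Geman [8] and Holley and Stroock [9]. Normalize $\min U=0$. Put $\beta_s=1/T(s)$ and $Z_s=\sum_{(x,p)}e^{-\beta_sU(x)}$. Let $P_s$ be the transition matrix at time $s$, and $\rho_s$ the law of $X^*(s)$.

Take $c\ge2C_1\Delta n$. Then the rate in Lemma 5 and the energy satisfy

$$\gamma_s\ge e^{-C_1n}(s+2)^{-1/2},\qquad \max U\le2nc.$$

For large $t$ put $s=t-\lceil t^{3/4}\rceil$. Since $\nu_jP_j=\nu_j$,

$$\rho_t-\nu_t=(\rho_s-\nu_s)P_s\cdots P_{t-1}+\sum_{j=s}^{t-1}(\nu_j-\nu_{j+1})P_{j+1}\cdots P_{t-1}.\tag{9}$$

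We have $\sum(\rho_s-\nu_s)^2/\nu_s\le|\Omega^*|e^{\beta_s\max U}$ and $\nu_j/\nu_{j+1}\le e^{(\beta_{j+1}-\beta_j)\max U}$. Repeated use of Lemma 5 bounds the squared $\ell^1$ norm of the first term of (9) by

$$|\Omega^*|(t+2)^{2n}\exp\{-e^{-C_1n}t^{3/4}(t+2)^{-1/2}\}.$$

This is at most $t^{-2}$ when $t\ge e^{Cn}$.

Next, $\nu_j\ge(Z_{j+1}/Z_j)\nu_{j+1}$, so the total variation distance between $\nu_j$ and $\nu_{j+1}$ is at most $\log(Z_j/Z_{j+1})$. The sum in (9) therefore contributes at most $\log(Z_s/Z_t)$. This tends to zero, since $Z_j$ decreases to a positive limit. As $\nu_t$ concentrates on the global minima, part 1 follows.

For the schedule in part 2,

$$\log(Z_s/Z_t)\le(\beta_t-\beta_s)\max U\le2n\log\frac{t+2}{s+2}\le8nt^{-1/4}$$

once $t$ exceeds an absolute constant. Finally, $t^{-1}+8nt^{-1/4}\le t^{-1/5}$ for $t\ge e^{Cn}$. ∎

**Proof of Theorem 3.** We use the interface bottleneck familiar from the Ising model (see [13]). Let $\mathcal B$ consist of the contours with $n^2/4\le a(x)\le3n^2/4$. The chain cannot pass between smaller and larger areas without visiting $\mathcal B$.

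Every $x\in\mathcal B$ has $\ell(x)\ge n/4$. Indeed, if $x$ has no full row, or no empty row, then at least $n/4$ rows are partly filled. Otherwise every column is partly filled.

For part 1, a contour with $\ell(x)=l\ge n/4$ has length at most $l+4n\le17l$. Counting lattice walks shows that there are at most $e^{30l}$ such contours. Since $\Delta/T\ge120$,

$$Z\pi(\mathcal B)\le\sum_{l\ge n/4}e^{30l-\Delta l/(2T)}\le2e^{-\Delta n/(16T)}.$$

Start from $\Lambda$ or from a corner pixel. In both cases $Z\pi^*(x^*)\ge e^{-\Delta/T}/(4n)$. By stationarity of $\pi^*$, the probability of being in $\mathcal B$ at a given time is at most $\pi(\mathcal B)/\pi^*(x^*)$. So the probability of a visit by time $e^{\Delta n/(32T)}$ is at most

$$8n\exp\{-(\Delta/T)(n/32-1)\}<0.1.$$

The laws obtained from the two starts are then at distance at least $0.8$. One of them is at distance at least $0.4$ from $\pi$.

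Part 2 is the necessity of Hajek's condition [10] for this energy, and we prove it directly. Let $\mathcal C$ be the set of states of area less than $n^2/4$. On $\mathcal C$ we have $U\ge\Delta$, with equality at a corner pixel. The measures $\kappa_s(x^*)=e^{-\beta_s(U(x)-\Delta)}$ on $\mathcal C$ therefore decrease with $s$. Write $|\kappa|$ for total mass, and let $P'_s$ be $P_s$ killed on leaving $\mathcal C$.

By invariance of $\nu_s$, we have $\kappa_sP'_s=\kappa_s-\xi_s$ with $\xi_s\ge0$, and $|\xi_s|$ is the flow out of $\mathcal C$. Every exit lands in $\mathcal B$, where $U\ge\Delta n/8$. So (6) gives

$$|\xi_s|\le|\Omega^*|(s+2)^{-\Delta(n/8-1)/c},$$

which is summable.

Iterating $\kappa_jP'_j\ge\kappa_{j+1}-\xi_j$ shows that $\kappa_sP'_s\cdots P'_{t-1}$ has mass at least $|\kappa_t|-\sum_{j\ge s}|\xi_j|$. The total mass ever lost from $\kappa_s$ is thus at most

$$|\kappa_s|-\lim_t|\kappa_t|+\sum_{j\ge s}|\xi_j|,$$

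which is below $1/2$ for some $s$. Each state of a corner pixel has $\kappa_s$-mass 1. A chain in such a state at time $s$ therefore stays in $\mathcal C$ for ever with probability at least $1/2$. As $Q$ has a positive diagonal, the initial contour is retained until time $s$ with positive probability. ∎

## References

[1] Y. Baryshnikov and E. Onaran. Ising disks: Topology preserving Glauber dynamics. arXiv:2410.22611, 2024.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[3] N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131:311–340, 2005. A preliminary version appeared as [6].

[4] M. Bordewich and R. J. Kang. Rapid mixing of subset Glauber dynamics on graphs of bounded tree-width. arXiv:1102.3635, 2011.

[5] F. Dorn, E. Penninkx, H. L. Bodlaender, and F. V. Fomin. Efficient exact algorithms on planar graphs: Exploiting sphere cut decompositions. Technical Report UU-CS-2006-006, Utrecht University, 2006.

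[6] C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. In *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, 2001.

[7] A. Frieze and W. Pegden. Subexponential mixing for partition chains on grid-like graphs. arXiv:2206.00579, 2022.

[8] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(6):721–741, 1984.

[9] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115:553–569, 1988.

[10] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.

[11] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18(6):1149–1178, 1989.

[12] L. H. Kauffman. *Formal Knot Theory*. Princeton University Press, 1983.

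[13] F. Martinelli. Lectures on Glauber dynamics for discrete spin models. In *Lecture Notes in Mathematics* 1717, pages 93–191. Springer, 1999.

[14] L. Najt, D. DeFord, and J. Solomon. Complexity and geometry of sampling connected graph partitions. arXiv:1908.08881, 2019.

[15] G. Storvik. A Bayesian approach to dynamic contours through stochastic sampling and simulated annealing. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 16(10):976–986, 1994.
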